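# Exact minimax limits of inverse probability weighting with a growing number of covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighted estimators can be made efficient by fitting the weights with an undersmoothed highly adaptive lasso. Existing guarantees hold the number $d$ of covariates fixed. We let $d$ grow and find where root-$n$ estimation ends. Write $n=d^{\kappa\log_2d}$. Suppose that the outcome regression has bounded sectional variation, that positivity holds, and that the covariates follow a latent class model up to a bounded density factor. The minimax root mean squared error, over all estimators, is then of order $n^{-1/2}$ for $\kappa>1$ and equals $n^{-1/2}d^{(1-\kappa)/2+o(1)}$ for $\kappa<1$. One weighted estimator, with no tuning parameter and no outcome model, attains both rates. When the propensity score also has bounded variation, this estimator is efficient for every $\kappa>1$. This includes the range $1<\kappa<2$, in which neither nuisance parameter can be estimated at rate $n^{-1/4}$. For $\kappa<1$, no outcome-blind weights attain the root-$n$ rate even in this smaller model. For arbitrarily dependent covariates we prove efficiency up to $d=(\log n)^{3-\eta}$, and show that root-$n$ estimation at all powers of $\log n$ would imply a long-sought circuit lower bound.

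## 1. Introduction

Inverse probability weighting separates the design of an observational study from its analysis. The weights are built from covariates and treatments, and can then be applied to any outcome. Hirano et al. (2003) showed that this separation need not cost efficiency when the nuisance parameters are very smooth. Ertefaie et al. (2020) replaced smoothness by bounded sectional variation, using an undersmoothed highly adaptive lasso (van der Laan, 2017). They argued that their estimator escapes the asymptotic curse of dimensionality.

That argument rests on a convergence rate of $n^{-1/3}$ times a power of $\log n$ whose exponent is proportional to $d$ (Bibaut & van der Laan, 2019; Fang et al., 2021). Such a bound is vacuous before $d$ reaches $\log n$. The argument also assumes that the selected basis functions approximate a function of the unknown outcome regression. Later theory for the highly adaptive lasso likewise fixes $d$ (van der Laan et al., 2023; García Meixide et al., 2026). Limits imposed by dimension are known for unstructured models (Robins & Ritov, 1997; Zeng et al., 2024) and for experimental design (Cytrynbaum, 2026). They do not say how many covariates the bounded variation assumption can support.

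We show that the answer is $d=2^{\{1+o(1)\}\sqrt{\log_2n}}$. This exceeds every power of $\log n$ and falls short of every power of $n$. Specifically,

1. below this dimension, a weighted estimator is efficient, with no assumption on the selected basis functions;
2. above it, no estimator is uniformly root-$n$ consistent when only positivity is required of the propensity score, and the same weighted estimator attains the minimax rate up to $d^{o(1)}$; and
3. weighting remains efficient in dimensions where the usual $n^{-1/4}$ requirement for doubly robust estimation cannot be met by any learner.

Our loss function is of the balancing type (Zubizarreta, 2015; Tan, 2020; Chernozhukov et al., 2022). Efficiency of related weights over a fixed function class is due to Hirshberg et al. (2019) and Kong (2025). Approximation of Boolean conjunctions in dimension $d^{O(\log(1/\epsilon))}$ is known in learning theory (Blais et al., 2010; Feldman & Kothari, 2015). We need the exact exponent, for continuous covariates, together with statistical lower bounds that match it.

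## 2. Preliminaries

### 2.1 Problem formulation, notation, and target parameter

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, where $W\in[0,1]^d$, $A\in\{0,1\}$ and $|Y|\le1$. Both $d$ and $P_0$ may depend on $n$. Write $P_n$ for the empirical measure and $P_W$ for the law of $W$. Let
$$G_0(w)=P_0(A=1\mid W=w),\qquad Q_0(w)=E(Y\mid A=1,W=w).$$
The target is $\psi_0=P_0Q_0$. Under consistency and ignorability it is the mean outcome under treatment. We measure dimension by
$$\kappa=\lim_{n\to\infty}\frac{\log_2n}{(\log_2d)^2}\in(0,\infty].$$
Fixed $d$ corresponds to $\kappa=\infty$. When $\kappa$ is finite, $\log n=d^{o(1)}$ and $d=n^{o(1)}$.

### 2.2 Weighted estimators

A *weighted estimator* has the form $n^{-1}\sum_iA_i\omega_iY_i$, where each $\omega_i$ is any real function of $(W_l,A_l)_{l\le n}$. The efficient influence function for $\psi_0$ is
$$D^\star=A(Y-Q_0)/G_0+Q_0-\psi_0.$$

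### 2.3 The highly adaptive lasso

For $t\in[0,1]^d$, let $\phi_t(w)=1(w\ge t)$, with the inequality taken coordinatewise. A càdlàg function of bounded sectional variation can be written as $f=\int\phi_t\,d\mu(t)$. Its norm $\|f\|_v$ is the total variation of $\mu$ (Gill et al., 1995). Since $\phi_t\phi_{t'}=\phi_{t\vee t'}$,
$$\|f\|_\infty\le\|f\|_v,\qquad\|fg\|_v\le\|f\|_v\|g\|_v.\tag{1}$$
The highly adaptive lasso minimizes an empirical risk over a ball in this norm. It suffices to use knots on the product grid of observed coordinates.

## 3. Methodology

Let $\Phi(x)=x-1/2$ for $x\le1$ and $\Phi(x)=x^2/2$ for $x\ge1$. Define
$$f_n\in\mathop{\rm argmin}_{\|f\|_v\le n^{1/2}}P_n\{A\Phi(f)-f\},\qquad G_n=\frac1{\max(1,f_n)},\qquad\hat\psi=P_n\frac{AY}{G_n}.\tag{2}$$
The bound $n^{1/2}$ provides the undersmoothing. The following lemma reduces the analysis of $\hat\psi$ to an approximation problem.

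**Assumption 1.** For a fixed $M\ge1$:

(a) $\|Q_0\|_v\le M$ and $\|\mathrm{logit}\,G_0\|_\infty\le M$;

(b) $\|\mathrm{logit}\,G_0\|_v\le M$.

**Lemma 1.** *Let $d=n^{o(1)}$, $\sigma=n^{-o(1)}\le1$ and $\eta>0$. Suppose that some linear space of dimension at most $n^{1-\eta}$ lies within $L^2(P_W)$ distance $\sigma$ of every $\phi_t$. Under Assumption 1(a),*
$$nE(\hat\psi-\psi_0)^2=O(1+\sigma^2d\log n).$$
*If Assumption 1(b) also holds and $\sigma^2d\log n\to0$, then*
$$nE(\hat\psi-\psi_0-P_nD^\star)^2\to0.\tag{3}$$
*Both conclusions are uniform in $P_0$.*

The linear space is used only in the proof. We can determine its best accuracy for the following covariate laws.

**Assumption 2.** $P_W\le\Lambda_n\nu$, where $\nu$ is a mixture of at most $K_n$ product distributions. The sequences $\Lambda_n\ge2$ and $K_n\ge1$ satisfy $\log\Lambda_n=o(\sqrt{\log n})$ and $\log K_n=o(\log n)$.

The marginals may be discrete or continuous, and nothing about $\nu$ need be known.

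**Lemma 2.** *(a) Under Assumption 2 with $\kappa<\infty$, for each $\kappa'\in(0,\kappa)$ the hypothesis of Lemma 1 holds for large $n$, with some $\eta>0$ and $\sigma^2=d^{-\kappa'}$.*

*(b) For every $P_W$ and $\epsilon\in(0,1/2)$, some space of dimension $\exp\{Cd^{1/3}\log^2(d/\epsilon)\}$ lies within distance $C\epsilon^{1/2}$ of every $\phi_t$. Here $C$ is absolute.*

**Theorem 1.** *Suppose that either Assumption 2 holds with $\kappa>1$, or $P_W$ is arbitrary and $d\le(\log n)^{3-\eta}$ for some $\eta>0$. Then $nE(\hat\psi-\psi_0)^2=O(1)$ under Assumption 1(a). Under both parts of Assumption 1, $\hat\psi$ is efficient in the sense of (3).*

*If Assumptions 1(a) and 2 hold with $\kappa\le1$, then*
$$E(\hat\psi-\psi_0)^2\le n^{-1}d^{1-\kappa+o(1)}.$$
*All conclusions are uniform over the stated models.*

The next theorem shows that neither the threshold nor the exponent can be improved.

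**Theorem 2.** *Let $0<\kappa<1$ and $a<(1-\kappa)/2$.*

*(a) Over all estimators $\tilde\psi$ and all laws satisfying Assumptions 1(a) and 2,*
$$\liminf_n\ \inf_{\tilde\psi}\ \sup_{P_0}P_0\big(|\tilde\psi-\psi_0|>n^{-1/2}d^a\big)\ge1/2.$$

*(b) Let $W$ be uniform and impose both parts of Assumption 1. For large $n$, every weighted estimator has worst-case root mean squared error at least $n^{-1/2}d^a$.*

Thus $\hat\psi$ has the minimax exponent among all estimators in the larger model, and among weighted estimators in the smaller one. Estimation of the nuisance parameters breaks down earlier.

**Theorem 3.** *Let $W$ be uniform, $0<\kappa<2$ and $0\le a<(2-\kappa)/8$. For large $n$, every estimator of $Q_0$ has $L^2$ error above $n^{-1/4}d^a$, with probability at least $1/4$, at some law satisfying Assumption 1. The same holds for $G_0$.*

For arbitrary covariate laws, Theorems 1 and 2 leave a gap. Our last result shows why it may be hard to close. Let $D(r)$ be the least $D$ for which the statement "$\sum_{i\le r}z_i\theta_i$ is even", for $z,\theta\in\{0,1\}^r$, can be written as
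$$\bigvee_{a\le D}\ \bigwedge_{i\le D}\{\alpha_{ai}(z)\vee\beta_{ai}(\theta)\}$$
with arbitrary Boolean functions $\alpha_{ai},\beta_{ai}$. Bounding $D(r)$ from below is a problem going back to Babai et al. (1986). Only polynomial bounds are known to us (Lokam, 2003; Filmus et al., 2020). Sherstov (2008) gives a related connection with learning theory.

**Theorem 4.** *Suppose that, for every $C$, some estimator is uniformly root-$n$ consistent under Assumption 1(a), with arbitrary $P_W$ and $d=\lfloor(\log n)^C\rfloor$. Then $\log D(r)/\log r\to\infty$.*

Proofs are given in the Supplementary Material.

## 4. Estimation

### 4.1 Undersmoothing and inference

The estimator (2) does not depend on $M$, $\kappa$ or the structure of the covariate law. Its variance can also be estimated without an outcome model. Split the sample into $\lceil\log n\rceil$ batches of equal size $n'$, discarding any remainder, and compute (2) on each. The value of $\kappa$ is unchanged, so (3) applies to every batch. Since $D^\star$ is bounded, $n'$ times the sample variance of the batch estimates equals $P_0D^{\star2}+o_p(1)$. Wald intervals centred at $\hat\psi$ are therefore uniformly valid whenever Theorem 1 gives efficiency and $P_0D^{\star2}$ is bounded away from zero.

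### 4.2 Limitations

The results are asymptotic, and the convex program (2) can have exponentially many variables. We do not decide efficiency at $\kappa=1$. Theorem 2(b) leaves open whether estimators that are nonlinear in the outcomes can exploit Assumption 1(b) for some $\kappa<1$.

# Supplementary Material

Throughout, $n$ is large. The constants $c,C>0$ depend only on $M$ and other fixed parameters. Unmarked norms and inner products of functions are those of $L^2$.

## S1. Upper bounds: proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Put $\omega_0=1/G_0$ and $\hat\omega=1/G_n=\Phi'(f_n)$. For a vector of weights $\omega$, define its imbalance
$$I(\omega)=\sup_t|P_n(A\omega-1)\phi_t|=\sup_{\|f\|_v\le1}P_n(A\omega-1)f.$$

*Step 1: a comparison inequality.* First-order optimality in (2) gives $P_n(A\hat\omega-1)f_n=-n^{1/2}I(\hat\omega)$. For any $\omega\ge1$ we have $(\omega-\hat\omega)(\hat\omega-f_n)\ge0$ pointwise. Hence
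$$P_nA\hat\omega(\omega-\hat\omega)\ge P_nAf_n(\omega-\hat\omega)\ge n^{1/2}\{I(\hat\omega)-I(\omega)\}.\tag{4}$$

*Step 2: a bounded basis.* Let $b$ be an orthonormal basis of the given space, written as a vector of length $k$. Every $\phi_t$ is within $\sigma$ of some $\beta^\top b$ with $|\beta|\le1$.

Set $b$ to zero on $\{|b|^2>k/\sigma^2\}$, an event of probability at most $\sigma^2$. Discard the eigendirections of the resulting Gram matrix with eigenvalue below $\sigma^2$, and normalize the others. Each operation adds at most $\sigma$ to the approximation error. We obtain an orthonormal system, again called $b$, with error at most $3\sigma$ and
$$|b|^2\le\ell:=n^{1-\eta}/\sigma^4=n^{1-\eta+o(1)}.$$

Split the indices into halves $S_1,S_2$, and let $\Sigma_r=n^{-1}\sum_{i\in S_r}A_ib_ib_i^\top$, where $b_i=b(W_i)$. With probability $1-O(n^{-2})$,
$$P_nbb^\top\preceq2\,\mathrm{Id},\qquad\Sigma_1,\Sigma_2\succeq c\,\mathrm{Id},\qquad\sup_t\min_\beta P_n(\phi_t-\beta^\top b)^2\le C\sigma^2.\tag{5}$$
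The matrix bounds fail with probability at most $Ck\exp(-cn/\ell)$, by the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1).

For the last bound, marginal quantiles cover the functions $\phi_t$ by $(Cd/\sigma^2)^d$ brackets of probability at most $\sigma^2$. Choose one $\phi_t$ in each bracket. Apply Bernstein's inequality to the bracket's empirical mass and to the squared projection residual of this $\phi_t$. The summands are at most $(1+\ell^{1/2})^2$ and have mean at most $9\sigma^2$. Each failure probability is at most $\exp(-cn\sigma^2/\ell)$, so a union bound applies.

*Step 3: comparison weights.* Let $\xi_i=A_i\omega_0(W_i)-1$. For $i\in S_2$ set
$$\tilde\omega_i=\omega_0(W_i)-b_i^\top\Sigma_2^{-1}n^{-1}\sum_{l\in S_1}\xi_lb_l,$$
and define $\tilde\omega_i$ symmetrically on $S_1$. Let $\beta_{r,t}$ be the least squares coefficient of $\phi_t$ on $b$ among the treated units of $S_r$. Then
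$$P_n(A\tilde\omega-1)\phi_t=\sum_{r=1}^2\frac1n\sum_{l\in S_r}\xi_l\{\phi_t(W_l)-b_l^\top\beta_{3-r,t}\}.$$
By (5), $P_n(\phi_t-b^\top\beta_{r,t})^2\le C\sigma^2$ for all $t$.

For the $r$th sum, condition on all covariates and on the treatments in the other half. The parts of (5) needed for this sum are then fixed. The $\xi_l$, $l\in S_r$, are independent, bounded and centred, and the $\phi_t$ have at most $(n+1)^d$ patterns on the sample. Hoeffding's inequality gives, with probability $1-O(n^{-2})$,
$$I(\tilde\omega)\le C\sigma(d\log n/n)^{1/2},\qquad\max_i|\tilde\omega_i-\omega_0(W_i)|\le C(\ell\log n/n)^{1/2}.$$
Outside this event, reset $\tilde\omega=\omega_0$. Since $\omega_0\ge1+e^{-M}$, we obtain
$$1\le\tilde\omega\le C,\qquad\max_i|\tilde\omega_i-\omega_0(W_i)|=o(1),\qquad nEI(\tilde\omega)^2\le C\sigma^2d\log n+o(1).\tag{6}$$

*Step 4: conclusion.* Use $\omega=\tilde\omega$ in (4). Since $\hat\omega(\tilde\omega-\hat\omega)\le(\tilde\omega^2-\hat\omega^2)/2$,
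$$n^{1/2}I(\hat\omega)+P_nA\hat\omega^2/2\le n^{1/2}I(\tilde\omega)+C.$$
Now decompose
$$\hat\psi-\psi_0=P_n(A\hat\omega-1)Q_0+P_nA\hat\omega(Y-Q_0)+(P_n-P_0)Q_0.$$
The first term is at most $MI(\hat\omega)$ in absolute value. Given all covariates and treatments, the second is centred with variance at most $P_nA\hat\omega^2/n$. With (6), this proves the risk bound.

Under Assumption 1(b), (1) gives $\|\omega_0\|_v\le1+e^M$. Therefore
$$|P_nA\omega_0(\tilde\omega-\hat\omega)|\le C\{I(\tilde\omega)+I(\hat\omega)\}.$$
Also $(\hat\omega-\omega_0)(\tilde\omega-\hat\omega)\le\{(\tilde\omega-\omega_0)^2-(\hat\omega-\omega_0)^2\}/2$. Substituting both into (4) yields
$$n^{1/2}I(\hat\omega)+P_nA(\hat\omega-\omega_0)^2\le Cn^{1/2}I(\tilde\omega)+o(1).$$
The remainder in (3) is $P_n(A\hat\omega-1)Q_0+P_nA(\hat\omega-\omega_0)(Y-Q_0)$. Thus (6) proves (3). ∎

**Proof of Lemma 2(a).** First take a product law. By the quantile transform, $\phi_t=\prod_i1(U_i>p_i)$ for independent uniform $U_i$.

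Fix $b\in(1,2)$ and an integer $L>\kappa+2$, and put $\epsilon=(2-b)2^{-L-1}$. Round each $p_i$ to a multiple of $d^{-L}$, at a squared error of at most $d^{1-L}$. This grid defines a fine partition of $[0,1]$. Form a coarse partition by moving from a grid point $x$ to
$$x+d^{-L}\max(1,\lfloor\epsilon xd^L\rfloor),$$
stopping at 1. It has $m_1=O(\log d)$ cells. A coarse cell containing a grid point $p$ in its interior has length at most $\epsilon p$.

Decompose the fine step functions orthogonally into constants, centred coarse step functions, and the remainder. Give these three spaces costs $0$, $1$ and $L+1$. The components of $1(U>p)$ have squared norms at most $(1-p)^2$, $p(1-p)$ and $\epsilon p$, and
$$(1-p)^2+bp(1-p)+b^{L+1}\epsilon p\le1.$$
Let costs add under tensor products. Multiplying this inequality over coordinates shows that the components of $\phi_t$ with cost above $j$ have total squared norm at most $b^{-j}$. With $x=1/(dm_1)$, the space of cost at most $j$ has dimension at most
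$$x^{-j}(1+m_1x+d^Lx^{L+1})^d\le e^2(dm_1)^j.$$

For a mixture $\nu$, use this space within each latent class and take conditional expectations given $W$. Since $P_W\le\Lambda_n\nu$, the squared error is at most $2\Lambda_n(b^{-j}+d^{1-L})$. The dimension is at most $K_ne^2(dm_1)^j$.

Choose $j=\lfloor(1-2\eta)\log n/\log d\rfloor$. The dimension is then at most $n^{1-\eta}$, and the squared error is at most $d^{-(1-2\eta)\kappa\log_2b+o(1)}$. Take $\eta$ small and $b$ close to 2. ∎

**Proof of Lemma 2(b).** We combine sampling with Chebyshev approximation, in the spirit of Babai et al. (1986) and Diakonikolas et al. (2025).

Let $N_t(w)=\#\{i:w_i<t_i\}$ and $s=\lceil d^{2/3}\rceil+1$. Consider the sets $\{N_t=0,N_{t'}>a\}$ with $a\in\{0,s\}$. They have at most $2(N+1)^{2d}$ patterns on $N$ points. By the Vapnik–Chervonenkis inequality, some set $S$ of $N\le(Cd/\epsilon)^3$ points meets each of them that has probability above $\epsilon$.

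Fix $t$ and let $S_t=S\cap\{w\ge t\}$. If $S_t$ is empty, approximate $\phi_t$ by zero. Otherwise let $\bar t$ be the coordinatewise minimum of $S_t$, so that $\|\phi_t-\phi_{\bar t}\|^2\le\epsilon$.

Put $L=\lceil2d/s\rceil$. We claim that there is a coordinatewise minimum $t'$ of at most $L(\log_2N+1)$ points of $S_t$ with $N_{t'}\le s$ throughout $S_t$. Start by regarding every point of $S_t$ as violating this bound, and draw $L$ points uniformly from the current violators. In a given coordinate, one further draw lies strictly below all of them with probability at most $1/(L+1)$. By Markov's inequality, some choice of $L$ points removes half of the violators. Repetition proves the claim.

A rescaled Chebyshev polynomial $p$ of degree $O\{s^{1/2}\log(1/\epsilon)\}$ has $p(0)=1$ and $|p|\le\epsilon$ on $[1,s]$. Since $N_{\bar t}\le N_{t'}$, the function
$$1(N_{t'}\le s)\,p(N_{\bar t})$$
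is within $\epsilon$ of $\phi_{\bar t}$ outside $\{N_{\bar t}=0,N_{t'}>s\}$. That set misses $S$, so it has probability at most $\epsilon$, and the error on it is 1.

There are at most $(N+1)^{L(\log_2N+1)}$ choices of $t'$. For each, these approximants span a space of dimension at most $(dN+1)^{\deg p}$. This gives the stated bound. ∎

**Proof of Theorem 1.** For finite $\kappa$, combine Lemmas 1 and 2(a) and let $\kappa'\uparrow\kappa$. If $\kappa=\infty$, append covariates identically equal to 1 until $\kappa=2$; this does not change the estimator. For arbitrary $P_W$, use Lemma 2(b) with $\epsilon=(d\log n)^{-2}$, which gives dimension $n^{o(1)}$. ∎

## S2. Two constructions for the lower bounds

### S2.1 Orthants correlated with a high-dimensional family

Call a random pair of functions $(\phi,g)$ a *$(\gamma,\rho)$-pair* under a law $\nu_1$ if $\phi$ is some $\phi_t$ and
$$\|g\|\le1,\qquad\sup_wEg(w)^2\le1,\qquad E\langle\phi,g\rangle=\gamma,\qquad E\langle g,f\rangle^2\le\rho\|f\|^2\ \text{ for all }f.$$
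The last condition says that the map $Z\mapsto E(Zg)$, on square-integrable random variables, has norm at most $\rho^{1/2}$. Applying it to each coordinate of a random Hilbert space element $F$ gives
$$\|E(g\otimes F)\|^2\le\rho E\|F\|^2.\tag{7}$$

**Lemma 3.** *Let $\kappa<\infty$ and $\alpha>0$. Under the uniform law on $\lfloor d/2\rfloor$ coordinates, there is a pair with*
$$\gamma\ge d^{-\alpha\kappa/2-o(1)},\qquad\rho\le n^{-\alpha+o(1)}.$$
*It can be chosen to satisfy either $\|g\|_v\le n^{\alpha/2+o(1)}$ or $\|g\|_\infty\le n^{o(1)}$.*

*Proof.* Put $d_0=\lfloor d/2\rfloor$, $j=\lfloor\alpha\log n/\log d\rfloor$, $p=j^2/d_0$ and $q=1/(2j)$. Let $z=\{i:W_i<p\}$. Let the $\theta_i$ be independent Bernoulli$(q)$ variables, and put $\phi=\prod_{i\in z}(1-\theta_i)$. This is the orthant with knot $p\theta$.

Let $\pi_\theta(z)$ be the coefficient of $\zeta^j$ in
$$F_\zeta(z)=\prod_{i\in z}\{1-q+\zeta(q-\theta_i)\}.$$
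For fixed $z$, it is the orthogonal projection of $\phi$, as a function of $\theta$, on the orthonormal characters
$$\chi_J=\prod_{i\in J}\frac{q-\theta_i}{\{q(1-q)\}^{1/2}},\qquad|J|=j.$$
With primes denoting an independent copy, $\pi_\theta=E_{\theta'}\{\sum_J\chi_J(\theta)\chi_J(\theta')\phi'\}$. Therefore
$$\|\pi_\theta\|_v\le\Big\{\sum_J\chi_J(\theta)^2\Big\}^{1/2}\le(2jd)^{j/2}.$$

The covariance kernel of $\pi_\theta$ is
$$K(z,z')=\binom{|z\cap z'|}{j}q^j(1-q)^{|z|+|z'|-j}.$$
It has three properties.

- The quantity $2^jK(z,z)$ is a term in the binomial expansion of $\{(1-q)^2+2q(1-q)\}^{|z|}\le1$. Hence $K(z,z)\le2^{-j}$.
- We have $E_{z'}K(z,z')\le p^j\binom{|z|}jq^j(1-q)^{|z|-j}\le p^j$. Since $K$ is symmetric and nonnegative, its operator norm is at most $p^j$.
- By Stirling's formula,
$$E\langle\phi,\pi_\theta\rangle=E_zK(z,z)\ge\binom{d_0}j\{pq(1-q)\}^j(1-2pq)^{d_0}\ge c\,2^{-j}j^{-1/2}.$$

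Write $|\theta|=\sum_i\theta_i$, and call $\theta$ typical if $\big||\theta|-qd_0\big|\le d^{2/3}$. This fails with probability at most $2\exp(-2d^{1/3})$. For typical $\theta$ and complex $\zeta$ with $|\zeta|^2=2$, independence of the coordinates gives
$$\log\|F_\zeta\|^2\le2p(1-\mathrm{Re}\,\zeta)\{|\theta|-q(d_0-|\theta|)\}+6pd_0q^2\le C.$$
Cauchy's coefficient estimate then yields $\|\pi_\theta\|\le C2^{-j/2}$.

Set $g=c\,2^{j/2}\pi_\theta1(\theta\text{ typical})$, with $c$ small. By Cauchy–Schwarz, discarding atypical $\theta$ changes the correlation by less than any inverse power of $d$. Thus $\gamma\ge c2^{-j/2}j^{-1/2}$, $\rho\le(2p)^j$ and $\|g\|_v\le(4jd)^{j/2}$. This gives the first version.

For the second, multiply $g$ by $1(|z|\le\log^2n)$. The discarded event has probability at most $2^{-\log^2n}$, and on its complement $|\pi_\theta|\le(\log n)^{2j}=n^{o(1)}$. ∎

### S2.2 Sign blocks

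A *block* consists of $2m$ further uniform covariates. Threshold them to obtain bits $z_{i,+},z_{i,-}$ ($i\le m$), each equal to 1 when its covariate is below $1-2^{-1/m}$. For $v\in\{\pm1\}^m$ put
$$h_v=\tfrac12\Big\{\prod_i(1-z_{i,-v_i})-\prod_i(1-z_{i,v_i})\Big\}.$$
This function has sectional variation at most 1, and $|h_v|\le1/2$, $\|h_v\|^2=1/8$, $h_{-v}=-h_v$. Exchanging the two covariates in every pair preserves their law and negates every $h_v$.

Changing one $v_i$ changes $\langle h_v,h_{v'}\rangle$ by at most $1/m$. For independent uniform $v,v'$, McDiarmid's inequality gives $\Pr(|\langle h_v,h_{v'}\rangle|>y)\le2e^{-2my^2}$. Integrating,
$$E\langle h_v,h_{v'}\rangle^2\le1/m,\qquad E|\langle h_v,h_{v'}\rangle|^r\le(r/m)^{r/2}\quad(r=1,2,\dots).$$

Given a $(\gamma,\rho)$-pair, append $B\ge2$ independent blocks and call the joint covariate law $\nu$. Let $H$ be the product of $B$ independent random functions $h_v$, one on each block. Define
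$$u=\phi H,\qquad x=gH,\qquad\gamma_*=8^{-B}\gamma,\qquad\rho_*=m^{2-B}\rho.$$
Then $\|u\|_v\le1$, $|u|\le1/4$, $\int u\,d\nu=\int x\,d\nu=0$ and $E\langle u,x\rangle=\gamma_*$. The pair $(u,x)$ has the same law as $(-u,-x)$.

Use the $r$th moment bound on two blocks, together with $r^r\le e^rr!$. For $r\ge2$, also use the second moment bound on the other blocks. This gives
$$E|\langle H,H'\rangle|^r\le r!\,(e/m)^r\times\begin{cases}1,&r=1,\\m^{2-B},&r\ge2.\end{cases}\tag{8}$$
Inner products factor over the blocks. Hence, for $i\ge1$ and $l\ge1$, (7) and (8) give
$$\|E(x^{\otimes i}\otimes u^{\otimes l})\|^2=E\langle x,x'\rangle^i\langle u,u'\rangle^l\le\rho_*\,(i+l)!\,(e/m)^{i+l}.\tag{9}$$

## S3. Proofs of Theorems 2–4

**Lemma 4.** *Suppose that $m$ and $1/\gamma_*$ are $n^{o(1)}$, that $\rho\le n^{-1/2}$, and that $n\rho_*\to0$.*

*(a) Let $\|g\|_\infty\le n^{1/4}$. Every estimator errs by more than $c\gamma_*(m/n)^{1/2}/\log n$, with probability at least $1/2-o(1)$, at some law satisfying Assumption 1(a) and $P_W\le2\nu$.*

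*(b) Let $\|g\|_v=o\{(n/m)^{1/2}\}$ uniformly. Every weighted estimator has root mean squared error at least $c\gamma_*(m/n)^{1/2}$ at some law satisfying Assumption 1 and $P_W=\nu$.*

*Proof of (a).* We compare two mixtures with correlated nuisance parameters, as in Robins et al. (2009). Here we pass from one mixture to the other by changing one sign at a time.

Let $s=\lceil n/m\rceil$ and $a=s^{-1/2}/\log n$. Draw independent copies $(u_k,x_k)$, $k\le s$. For $\tau\in\{\pm1\}^s$ put
$$X=a\sum_kx_k,\qquad Q_\tau=s^{-1}\sum_k\tau_ku_k.$$
Write $[X]$ for $X$ clipped to $[-1/2,1/2]$. Give the observations the following subdensities with respect to $\nu$:
$$(A,Y)=(1,\pm1):\ \frac{1\pm Q_\tau}4,\qquad\quad(A,Y)=(0,0):\ \frac{1+[X]}2.$$
The exchange symmetry of one block gives $\int[X]\,d\nu=0$, so this is a probability law. It has $Q_0=Q_\tau$, $G_0\in[2/5,2/3]$, $P_W\le2\nu$ and $\psi_0=\langle Q_\tau,[X]\rangle/2$.

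At each fixed $w$, the summands of $X$ are symmetric and bounded by $n^{-1/4+o(1)}$, with total variance at most $1/\log^2n$. Bernstein's inequality gives
$$\Pr\{|X(w)|>1/4\}\le2\exp(-c\log^2n).\tag{10}$$
The same holds with one summand omitted.

*Separation.* Take $\tau=(1,\dots,1)$. Then $\langle Q_\tau,X\rangle$ has mean $a\gamma_*$. By sign symmetry, its variance is at most $a^2(1/s+2\rho)=o(a^2\gamma_*^2)$. Clipping has a negligible effect by (10). Hence $\psi_0=\pm\{1+o_p(1)\}a\gamma_*/2$ under the two constant sign vectors.

*Indistinguishability.* Let $\Pi_\tau$ be the law of the sample, averaged over all the pairs $(u_k,x_k)$. Suppose that $\tau$ and $\tau'$ differ only at $k$, and condition on the other pairs. Let $X^0,Q^0$ be the sums without term $k$, and let $P^0$ be the corresponding law of one observation.

Replace $[X^0+ax_k]$ by $[X^0]+ax_k$. This is again a valid law, and the two expressions agree wherever $|X^0|\le1/4$. By (10), the replacement changes the averaged sample law by at most $Cn\exp(-c\log^2n)$ in total variation.

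For two draws of the $k$th pair, with signs $\tau_k,\tau_k'$, the one-observation likelihood ratios relative to $P^0$ have inner product $1+S+\tau_k\tau_k'T$. Here
$$S=a^2\int\frac{xx'}{2(1+[X^0])}\,d\nu,\qquad T=s^{-2}\int\frac{uu'}{2\{1-(Q^0)^2\}}\,d\nu.$$
Both weight functions are at most 1. Moreover, $ES^iT^l$ is a weighted squared norm of $E(x^{\otimes i}\otimes u^{\otimes l})$. Thus
$$0\le ES^iT^l\le a^{2i}s^{-2l}\|E(x^{\otimes i}\otimes u^{\otimes l})\|^2.$$
For $i=0$ and odd $l$, it vanishes by symmetry.

Let $L_\pm$ be the sample likelihood ratios averaged over the $k$th pair. By (9),
$$\begin{aligned}
E_{P^0}(L_+-L_-)^2&=2E\{(1+S+T)^n-(1+S-T)^n\}\\
&\le4\rho_*\sum_{i,l\ge1}\binom{i+l}i\Big(\frac{ena^2}m\Big)^i\Big(\frac{en}{ms^2}\Big)^l\le\frac{Cn\rho_*}{s^2}.
\end{aligned}$$
One sign change therefore costs at most $C(n\rho_*)^{1/2}/s+Cn\exp(-c\log^2n)$ in total variation. Summing over $s$ changes shows that the two constant-sign mixtures are at distance $o(1)$. The sign of any estimator is thus wrong with probability at least $1/2-o(1)$ under one of them. The separation bound completes the proof.

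*Proof of (b).* Let $\mathcal R$ be the worst-case root mean squared error of an estimator with weights $\omega_i$. Take $Y\in\{\pm1\}$ and $a^2=m/(100n)$. Let $E_0$ denote expectation when $G_0=1/2$. The choice $Q_0=0$ shows that
$$E_0P_nA\omega^2\le n\mathcal R^2.\tag{11}$$

Now draw $(u,x)$ and set $Q_0=u$ and $G_0=(1+ax)/2$. Since $\|ax\|_v=o(1)$, the power series for $\mathrm{logit}\,G_0$ and (1) verify Assumption 1. Here $\psi_0=0$. The likelihood ratio of the covariates and treatments, relative to $G_0=1/2$, is
$$L=\prod_l\{1+a(2A_l-1)x(W_l)\}.$$
Averaging the bias over $(u,x)$ gives
$$\Big|E_0\,n^{-1}\sum_iA_i\omega_iE_{u,x}\{u(W_i)L\}\Big|\le\mathcal R.\tag{12}$$

Let $L_i$ be $L$ without its $i$th factor, and put $f=aE(ux)$. When $A_i=1$,
$$E_{u,x}\{u(W_i)L\}=f(W_i)+E_{u,x}\{u(W_i)L_i\}+aE_{u,x}\{(ux)(W_i)(L_i-1)\}.$$
Since $Eu=0$, (9) shows that the second term has $E_0$-mean square
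$$\sum_{r\ge1}\binom{n-1}ra^{2r}E\langle x,x'\rangle^r\langle u,u'\rangle\le C\rho_*.$$
The mean square of the third term is
$$a^2\sum_{r\ge1}\binom{n-1}ra^{2r}\,E\{\langle\phi g,\phi'g'\rangle\langle g,g'\rangle^r\}\,E\{\langle H^2,H'^2\rangle\langle H,H'\rangle^r\}.$$
The first expectation lies in $[0,\rho]$ by (7). Hence (8) bounds the whole expression by $Ca^2\rho$.

Both mean squares are $O(1/n)$. By (11), (12) and Cauchy–Schwarz, $|E_0P_nA\omega f|\le C\mathcal R$. Finally, $\|f\|_v=o(1)$, so $(Q_0,G_0)=(f,1/2)$ also belongs to the model. Its target is $a\gamma_*$, which gives $|E_0P_nA\omega f-a\gamma_*|\le\mathcal R$. Hence $a\gamma_*\le C\mathcal R$. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $\alpha=1-\eta$, for small $\eta>0$. Take
$$B=2+\lceil2\eta\log n/\log d\rceil,\qquad m=\lfloor d/(4B)\rfloor.$$
At most $d$ covariates are used. Moreover,
$$m=d^{1-o(1)},\qquad\rho_*\le n^{-1-\eta+o(1)},\qquad\gamma_*\ge d^{-\kappa/2-6\eta\kappa-o(1)}.$$
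The two versions of $g$ meet the conditions of the two parts of Lemma 4. Taking $\eta$ small enough proves both claims. ∎

**Proof of Theorem 3.** Let $\mathcal F=\{f:\|f\|_v\le1,\ |f|\le1/2\}$. Take $Y\in\{\pm1\}$, and either $(Q_0,G_0)=(f,1/2)$ or $(Q_0,\mathrm{logit}\,G_0)=(0,f)$. In both cases the Kullback–Leibler divergence between samples is at most $Cn\|f-f'\|^2$. After clipping, errors for $G_0$ and for its logit are comparable, and constants can be absorbed by increasing $a$ slightly.

Suppose that some estimator has error at most $\epsilon=n^{-1/4}d^a$ with probability at least $3/4$ throughout $\mathcal F$. We pass from local to global entropy, as in Yang & Barron (1999). By Fano's inequality, a $3\epsilon$-separated subset of $\mathcal F$ inside a ball of radius $6\epsilon$ has log-cardinality at most $Cn\epsilon^2$. By convexity, the same bound holds for $r$-separated subsets of balls of radius $2r$ centred in $\mathcal F$, for every $r\ge3\epsilon$. Iterating over dyadic radii covers $\mathcal F$ by $\exp(Cn\epsilon^2\log n)$ balls of radius $3\epsilon$.

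We now bound the size of such a cover from below. Use Lemma 3 with $\alpha=1/2+\eta$, and let $s=\lfloor\gamma^2/(20000\epsilon^2)\rfloor$. Then $s=n^{1/2-o(1)}$ and $s\rho\le\gamma^2/4$. For any projection $\Pi$ of rank at most $s$,
$$E\langle g,\Pi\phi\rangle\le(s\rho)^{1/2}\le\gamma/2.$$
Some orthant is therefore at distance at least $\gamma/2$ from the range of $\Pi$. Choose orthants $\phi^1,\dots,\phi^s$ successively, each at that distance from the span of its predecessors.

Append one block with $m=\lfloor d/4\rfloor$, and set $f_v=s^{-1}\sum_l\phi^lh_{v_l}\in\mathcal F$. The event that $z_{i,+}$ is the only nonzero bit of the block has probability at least $1/(8m)$. On this event $h_{v_l}=v_{l,i}/2$. Therefore
$$\|f_v-f_{v'}\|^2\ge\frac1{32ms^2}\sum_{i\le m}\Big\|\sum_l(v_{l,i}-v'_{l,i})\phi^l\Big\|^2.$$

Fix $v'$ and draw $v$ uniformly. For each $i$, reveal the signs in decreasing order of $l$. Each Gram–Schmidt coordinate of the inner sum has magnitude at least $\gamma/2$ with conditional probability at least $1/2$. By Azuma's inequality, at least $sm/4$ coordinates do so, except with probability $e^{-sm/8}$. When they do,
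$$\|f_v-f_{v'}\|^2\ge\gamma^2/(512s)>36\epsilon^2.$$

A ball of radius $3\epsilon$ thus contains at most a fraction $e^{-sm/8}$ of the $f_v$. It follows that $sm\le Cn\epsilon^2\log n$, and hence $4a\ge1-\kappa/2-\eta\kappa$. This is false for small $\eta$. ∎

**Proof of Theorem 4.** Suppose that $D=D(r)\le r^{C_0}$ for infinitely many $r$, and put $n=\lfloor2^{r/2}\rfloor$. Draw $z$ and $\theta$ uniformly. One of the $D$ conjunctions, say $\bigwedge_i\{\alpha_i(z)\vee\beta_i(\theta)\}$, holds with probability at least $1/(2D)$. Whenever it holds, $\sum_iz_i\theta_i$ is even.

Take covariates $(\alpha_1(z),\dots,\alpha_D(z),z)$. This conjunction is then the orthant $\phi$ with knot $(1-\beta_1(\theta),\dots,1-\beta_D(\theta),0)$. Let $g=(-1)^{\sum_iz_i\theta_i}$. By Parseval's identity, $(\phi,g)$ is a pair with $\gamma\ge1/(2D)$ and $\rho=2^{-r}\le n^{-2}$.

Apply Lemma 4(a) with $B=2$ and $m=\lceil D^2\log^4n\rceil$. Every estimator errs by more than $cn^{-1/2}\log n$, with probability at least $1/2-o(1)$, at some admissible law. Only $D+r+4m\le(\log n)^C$ covariates are used. Padding with constant covariates contradicts the hypothesis. ∎
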